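# Logistic Regression Regret in High Dimensions: One Formula for Every Norm Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the fixed-design minimax regret of logistic regression with Gaussian features. The result holds for every horizon $T$, every dimension $d$ and every closed symmetric convex set of weights, bounded or not. The additive error is $O(d^{7/8}\log^2(4dT))$, with an absolute constant. The regret is given by a two-parameter variational formula, in which the weight set enters only through intrinsic volumes and the logistic function only through a scalar integral.

The formula gives the exact regret per round when $d$ is proportional to $T$, where expansions based on Fisher information fail. It also gives the exact regret per dimension across the thresholds of the $L_1$, $L_2$ and $L_\infty$ constraints. The upper bound uses a Gaussian comparison inequality. The lower bound cannot in general be obtained from the redundancy-capacity theorem, and we prove it by planting a maximum likelihood solution in the design.

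## 1. Introduction

An algorithm for online logistic regression assigns probabilities to $T$ binary labels, one at a time, using a $d$-dimensional feature vector for each. Its *regret* is its logarithmic loss minus that of the best weight vector in a set $\Theta$. For given features, the smallest regret that can be guaranteed on all label sequences is the *fixed-design minimax regret*. This quantity is also the complexity that the minimum description length principle assigns to the model.

For fixed $d$ and bounded $\Theta$, it grows as $\frac d2\log T$. Shamir (2020) asked what happens when $d$ grows with $T$. His bounds under $L_1$, $L_2$ and $L_\infty$ constraints indicate that regret is governed by the richness of $\Theta$, and that its behavior changes at certain dimensions. Near those dimensions, however, the lower and upper bounds are polynomially far apart. Precise asymptotics obtained since then require $d$ to be much smaller than $T$.

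We identify the relevant measure of richness and compute the regret from it. The computation covers all norm constraints at once, on all but a vanishing fraction of Gaussian designs.

**Paper Outline:** Section 2 states the main result and Section 3 reviews related work. Section 4 fixes notation and Section 5 collects tools. Sections 6 and 7 give the lower and upper bounds, and Section 8 evaluates them for specific constraints. Proofs are in the appendices.

## 2. Summary of Contributions and Methods

Let $\mathbb B$ be the Euclidean unit ball, and let $\Theta_r=\Theta\cap r\mathbb B$. For a compact convex set $K$ with intrinsic volumes $V_0(K),\dots,V_d(K)$, define

$$\mathcal M(K,a)=\sum_{j=0}^d\frac{V_j(K)}{\kappa_j\,a^{j/2}},$$

where $\kappa_j$ is the volume of the $j$-dimensional unit ball. The $j$th term measures the $j$-dimensional size of $K$ in units of balls of radius $\sqrt a$. With $\sigma(z)=1/(1+e^{-z})$ and $Z\sim N(0,1)$, let

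$$f_a(w)=\max_{z\in\mathbb R}\ \sigma(z)\,e^{-(z-w)^2/(2a)},\qquad H(a,r)=\log\big(2\,\mathbb E f_a(rZ)\big),$$

with $f_0=\sigma$. Finally, let

$$\Psi=\sup_{r>0}\ \inf_{a>0}\ \big\{\log\mathcal M(\Theta_r,a)+T\,H(a,r)\big\}.\tag{1}$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d,T\ge1$, and let $\Theta=-\Theta\subseteq\mathbb R^d$ be nonempty, closed and convex. Let the design $X\in\mathbb R^{T\times d}$ have independent $N(0,1)$ entries. Then its minimax regret $\mathcal R(X)$ satisfies*

$$|\mathcal R(X)-\Psi|\le C\,d^{7/8}\log^2(4dT)$$

*with probability at least $1-2e^{-d^{3/4}}$. The same bound holds for $\mathbb E\mathcal R(X)$.*

The error is $o(d)$ whenever $d/\log^{16}(4dT)\to\infty$. The theorem yields:

- The exact regret per round when $d$ is proportional to $T$.
- A replacement for Rissanen's formula that holds for bounded symmetric convex sets throughout $d=o(T)$.
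- The exact transition between logarithmic and vanishing regret per dimension, for every $L_\rho$ constraint.
- Optimality of the Kakade–Ng bound up to $o(d)$ against adaptive features in the Euclidean unit ball, when $d=o(T)$ and the weights have norm $o(\sqrt d)$.

**Table 1: Minimax regret, up to $o(d)$.** Here $\iota(r)=\mathbb E\sigma'(rZ)$, and $W$ is the Wills functional of Section 5.2. In the last three rows, $d=o(T)$ and $s=\frac12Bd^{-1/\rho}\sqrt T$ is fixed.

| Constraint | Range | Regret |
|---|---|---|
| Any symmetric convex set | all $d,T$ | $\Psi$ |
| $L_2$ ball of radius $B$ | all $d,T,B$ | $\inf_a\{\frac d2\log(1+B^2/a)+TH(a,B)\}$ |
| Bounded Euclidean radius | $d=o(T)$ | $\sup_r\log W(\sqrt{T\iota(r)}\,\Theta_r)$ |
| $L_1$ ball | $d\asymp B\sqrt T$ | $d\min_{\nu>0}\{\nu s+\log(\operatorname{erf}(\nu/\sqrt2)+\sqrt{2/\pi}\,e^{-\nu^2/2}/\nu)\}$ |
| $L_2$ ball | $d\asymp B^2T$ | $d\min_{\nu>0}\{\nu s^2+\frac12\log(1+\frac1{2\nu})\}$ |
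| $L_\infty$ ball | $B^2T\asymp1$ | $d\log(1+s\sqrt{2/\pi})$ |

The minimax regret is the logarithm of a sum over label sequences, and that sum can be dominated by exponentially rare sequences. For the upper bound, we compare its expectation with a product of two simpler expectations. One involves only $\Theta$ and the other only $\sigma$. For the lower bound, we draw a weight vector and a vector of margins from these two decoupled problems, and build a design for which they solve a slightly perturbed likelihood maximization. We then transfer the conclusion to a typical design.

## 3. Related Work

Kakade and Ng (2005) bounded the regret of Bayesian logistic regression. Foster et al. (2018) obtained logarithmic dependence on the radius in the multiclass problem. Shamir (2020) gave bounds in growing dimension for features with $|x_{t,i}|\le1$, proving the lower bounds with the redundancy-capacity theorem. Wu et al. (2022) recovered such lower bounds from Shtarkov sums. Our Gaussian features have the same second moments as uniformly random $\pm1$ features.

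The closest results are the precise fixed-design asymptotics of Jacquet, Shamir and Szpankowski (2021, 2022). They take the form of Rissanen's (1996) expansion, and allow $d$ to grow at most as a small power of $T$. Drmota et al. (2026) found a phase transition for very large weights in constant dimension. For unconstrained weights, Chardon, Pathak and Zhivotovskiy (2026) studied the order of the largest regret over designs, a problem tied to Cover's (1965) count of separable labelings. To our knowledge, the limiting regret under a norm constraint was not known for $d$ proportional to $T$, even for the Euclidean ball.

Mourtada (2023) showed that the minimax regret of a Gaussian location model is the logarithm of the Wills functional. That identity relies on translation invariance, which logistic regression lacks. Miyaguchi and Yamanishi (2019) studied regret over high-dimensional $L_1$ balls through quadratic bounds on the loss. High-dimensional logistic estimation with *typical* labels is well understood (Sur and Candès, 2019; see also Thrampoulidis et al., 2015), but typical labels do not determine the minimax regret.

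Several of our techniques have precedents:

- Stojnic (2013) applied Gordon's (1985) inequality to exponential moments.
- Our change of variables is of Kac–Rice type, as in Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025).
- The passage from a planted model to a random one follows ideas of Frieze (1990) and Achlioptas and Coja-Oghlan (2008).
- Lemma 4 adapts the argument of Boucheron, Lugosi and Massart (2000) for VC entropy.

## 4. Problem Formulation, Notation and Definitions

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The rows of $X$ are the features $x_t$. A weight vector $\theta$ assigns to $y\in\{-1,1\}^T$ the probability $P_\theta(y|X)=\prod_t\sigma(y_t\,x_t\cdot\theta)$.

For a set $\mathcal Z\subseteq\mathbb R^T$ of logit vectors, define the Shtarkov sum

$$S(\mathcal Z)=\sum_y\ \sup_{z\in\mathcal Z}\ \prod_t\sigma(y_tz_t).$$

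An algorithm that knows $X$ is a distribution $Q$ on label sequences. By Shtarkov (1987),

$$\mathcal R(X):=\min_Q\max_y\ \log\frac{\sup_{\theta\in\Theta}P_\theta(y|X)}{Q(y)}=\log S(X\Theta).$$

We have $1\le S\le2^T$, and $S$ is subadditive under unions. Moving each point of $\mathcal Z$ by at most $\varepsilon$ changes $\log S$ by at most $\varepsilon\sqrt T$.

Throughout,

$$n=4dT,\qquad \ell=\log n,\qquad R=n^2,\qquad \eta=n^{-2}.$$

The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. The binary entropy function is $h$. The centered Gaussian density with variance $v$ per coordinate is $\varphi_v$, taken on the space in which its argument lies.

## 5. Useful Methods

The three lemmas in this section are proved in Appendix A.

### 5.1 The Scalar Problem

Let $z=z_a(w)$ be the maximizer in the definition of $f_a(w)$, and let $u=\sigma(-z)$. Then

$$z=w+au,\qquad \partial_w\log f_a=u,\qquad \partial_a\log f_a=\frac{u^2}2,\qquad \partial_wu=-\frac{\sigma'(z)}{1+a\sigma'(z)}.\tag{2}$$

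In particular, $H$ is continuously differentiable on $[0,\infty)^2$.

**Lemma 2.** *Let $r>0$.*

*(a) As a function of $a$, $H(a,r)$ is strictly concave and increases from $0$ to $\log2$. Its slope at $0$ is $\iota(r)/2\le1/8$.*

*(b) For every $w$, $\mathbb Ef_a(w+rZ)+\mathbb Ef_a(-w+rZ)\le e^{H(a,r)}$. Also, $H(a,r)$ is nonincreasing in $r$.*

*(c) $H(ar^2,r)$ is nondecreasing in $r$. It increases by at most $C/T$ on $[R,\infty)$.*

Part (b) will imply that adding offsets to the logits cannot increase our upper bound on the regret. This is what allows us to pass from an average over designs to a typical design.

### 5.2 The Wills Functional

For a compact set $K$ and $g\sim N(0,I_d)$, let

$$W(K)=\mathbb E\max_{\theta\in K}e^{g\cdot\theta-|\theta|^2/2}=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(x,K)^2/2}\,dx.$$

For convex $K$, Hadwiger's (1975) formula gives $W(K)=\sum_j(2\pi)^{-j/2}V_j(K)$. Hence

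$$W(K)\le W(tK)\le t^dW(K)\qquad(t\ge1).\tag{3}$$

By the Prékopa–Leindler inequality, $\log W$ is concave under Minkowski combinations of convex sets. Define

$$J(r,p)=\sup_{a\ge0}\{TH(a,r)-ap/2\},\qquad \psi_r=\min_{0\le p\le T/4}\{\log W(\sqrt p\,\Theta_r)+J(r,p)\}.$$

By Lemma 2, $J$ is nonnegative and nonincreasing in $r$. It vanishes for $p\ge T\iota(r)$, and so for $p\ge T/4$.

**Lemma 3.** *For each $r$, $\psi_r$ differs from the infimum in (1) by at most $C\log(2d)$. Moreover,*

$$\Psi\le\sup_{1/n\le r\le R}\psi_r+C\ell\qquad\text{and}\qquad\Psi\le Cd\ell.$$

### 5.3 Concentration of the Regret

**Lemma 4.** *For every weight set and every $t>0$,*

$$\Pr\big(|\mathcal R(X)-\mathbb E\mathcal R(X)|\ge t\big)\le2\exp\Big(-\frac{t^2}{2\mathbb E\mathcal R(X)+t}\Big).$$

## 6. Regret Lower Bounds

**Theorem 5.** *In the setting of Theorem 1, $\mathbb E\mathcal R(X)\ge\Psi-Cd^{7/8}\ell^2$.*

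This bound cannot be obtained from the redundancy-capacity theorem. Take $\Theta=B\mathbb B$ and $d=T$. Under any prior, the mutual information between $\theta$ and the labels is at most

$$\max_\theta D(P_\theta\|P_0)\le B^2\|X\|^2/8\approx B^2T/2.$$

For small $B$, the regret is instead about $BT/2$.

The proof has three parts. We first choose a nearly optimal point of (1) at which the two decoupled problems have matching moments. We then plant their solutions in a design, and compute the likelihood ratio between the planted and the Gaussian laws. The Jacobian of this change of variables cancels a cross term in the Gaussian densities, and what remains is $\Psi$.

This shows that the regret is large on an event that may be rare. A planted design, however, is a rank-two modification of a Gaussian one. By Theorem 6(b), its regret cannot be much larger than $\Psi$. The event therefore cannot be too rare, and concentration completes the argument. The proof is in Appendix B.

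## 7. Regret Upper Bounds

**Theorem 6.** *In the setting of Theorem 1:*

*(a) $\mathbb ES(X\Theta)\le n^Ce^\Psi$. In particular, $\mathbb E\mathcal R(X)\le\Psi+C\ell$.*

*(b) Let $K\subseteq R\mathbb B$ be compact and convex, with $\frac12(K-K)\subseteq\Theta+\eta\mathbb B$. Then $\mathbb ES(z_0+XK)\le n^Ce^\Psi$ for every $z_0\in\mathbb R^T$.*

The upper bound has only logarithmic error. Its proof, in Appendix C, does not use Theorem 5. Theorem 1 follows from Theorems 5 and 6 together with Lemmas 3 and 4.

Formula (1) can be read as a two-part code. The first term pays for describing the weights at resolution $\sqrt a$. The second pays, in each round, for the remaining imprecision. A larger radius $r$ admits more weight vectors, but it also saturates the logistic function and lowers $H$. The outer supremum balances these two effects.

## 8. Regret Under Specific Constraints

The results in this section are proved in Appendix D. Asymptotic statements assume $d/\ell^{16}\to\infty$. Those about $\mathcal R(X)$ hold with probability tending to one.

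**Corollary 7.** *For $\Theta=B\mathbb B$,*

$$\Psi=\inf_{a>0}\Big\{\frac d2\log\Big(1+\frac{B^2}a\Big)+TH(a,B)\Big\}+O(\log(2d)).$$

*Thus, if $d/T\to\alpha\in(0,\infty)$ and $B$ is fixed,*

$$\frac{\mathcal R(X)}T\longrightarrow\inf_{a>0}\Big\{\frac\alpha2\log\Big(1+\frac{B^2}a\Big)+H(a,B)\Big\}.\tag{4}$$

Formula (4) connects three classical results:

- As $\alpha\to0$, it equals $\frac\alpha2\log(eB^2\iota(B)/\alpha)+o(\alpha)$. This is Rissanen's formula.
- As $B\to\infty$, $H(aB^2,B)$ tends to $\log(1+\sqrt{a/(1+a)})$. Then (4) tends to $h(\min\{\alpha,1/2\})$, the exponent in Cover's count.
- Replacing $H(a,B)$ by its upper bound $a/8$ gives the optimally tuned Kakade–Ng bound for features of norm $\sqrt d$.

**Corollary 8.** *Let $d=o(T)$.*

*(a) If $\Theta\subseteq R_0\mathbb B$ for a fixed $R_0$, then*

$$\mathcal R(X)=\sup_{0<r\le R_0}\ \log\sum_{j=0}^d\Big(\frac{T\iota(r)}{2\pi}\Big)^{j/2}V_j(\Theta_r)+o(d).$$

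*(b) Fix $\rho\in[1,\infty]$ and $s>0$. If $\Theta$ is the $L_\rho$ ball of radius $B=2sd^{1/\rho}/\sqrt T$, then $\mathcal R(X)/d\to\omega_\rho(s)$. Here $\omega_\infty(s)=\log(1+s\sqrt{2/\pi})$, and for $\rho<\infty$,*

$$\omega_\rho(s)=\min_{\nu>0}\Big\{\nu s^\rho+\log\int\max_t\ e^{-(x-t)^2/2-\nu|t|^\rho}\,\frac{dx}{\sqrt{2\pi}}\Big\}.$$

The term $j=d$ in part (a) is the usual volume term. The thresholds in Table 1 occur where lower-order intrinsic volumes overtake it.

The last consequence concerns the fully adversarial problem, in which features are chosen adaptively and revealed one at a time.

**Corollary 9.** *Let $d=o(T)$ and $B=o(\sqrt d)$. With adaptive features satisfying $|x_t|\le1$, the minimax regret against $\{|\theta|\le B\}$ is*

$$\min_{\nu>0}\Big\{\frac{B^2}{2\nu}+\frac d2\log\Big(1+\frac{\nu T}{4d}\Big)\Big\}+o(d).$$

## 9. Conclusions

For Gaussian features, the richness of a symmetric convex weight set is captured by the intrinsic volumes of its intersections with balls. These determine the minimax regret through (1), for all horizons and all weight scales.

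The theorem has two limitations. It concerns typical Gaussian designs, and outside the range of Corollary 9 it does not determine the regret for the worst design. Its additive error also makes the lower bound uninformative when the regret is below $d^{7/8}\ell^2$. It would be interesting to replace $d$ by $\Psi$ in that error.

## References

- D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.
- K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv preprint, 2025.
- S. Boucheron, G. Lugosi and P. Massart. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16, 2000.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.
- H. Chardon, R. Pathak and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
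- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 14, 1965.
- J. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 35, 1964.
- M. Drmota, P. Jacquet, C. Wu and W. Szpankowski. Phase transition of regret for logistic regression with large weights. *ALT*, 2026.
- D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.
- A. Frieze. On the independence number of random graphs. *Discrete Math.*, 81, 1990.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50, 1985.
- H. Hadwiger. Das Wills'sche Funktional. *Monatsh. Math.*, 79, 1975.
- P. Jacquet, G. Shamir and W. Szpankowski. Precise minimax regret for logistic regression with categorical feature values. *ALT*, 2021.
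- P. Jacquet, G. Shamir and W. Szpankowski. Precise minimax regret for logistic regression. *ISIT*, 2022.
- S. Kakade and A. Ng. Online bounds for Bayesian algorithms. *NIPS 17*, 2005.
- A. Maillard, G. Ben Arous and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *MSML*, 2020.
- K. Miyaguchi and K. Yamanishi. Adaptive minimax regret against smooth logarithmic losses over high-dimensional $\ell_1$-balls via envelope complexity. *AISTATS*, 2019.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.
- J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory*, 42, 1996.
- G. Shamir. Logistic regression regret: what's the catch? *COLT*, 2020.
- Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 23, 1987.
- M. Stojnic. Lifting $\ell_1$-optimization strong and sectional thresholds. arXiv preprint, 2013.
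- P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 116, 2019.
- C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- C. Wu, M. Heidari, A. Grama and W. Szpankowski. Precise regret bounds for log-loss via a truncated Bayesian algorithm. *NeurIPS*, 2022.

## Appendix A. Proofs of Lemmas 2, 3 and 4

**Proof of Lemma 2.** (a) The function $\log\sigma(z)-(z-w)^2/(2a)$ is jointly concave in $(z,w,a)$. Hence $f_a(w)$ is jointly log-concave, and Prékopa's theorem shows that $H$ is concave in $a$. Substituting $w=z-au$, with $u=\sigma(-z)$, gives

$$\mathbb Ef_a(rZ)=\int\sigma(z)\,e^{-au^2/2}\,\varphi_{r^2}(z-au)\,(1+a\sigma'(z))\,dz.\tag{5}$$

So $H$ is analytic in $a$. It increases from $0$ to $\log2$, because $f_a$ increases from $\sigma$ to $1$. It is therefore not affine on any interval. By (2), its slope at zero is $\mathbb E[\sigma(rZ)\sigma(-rZ)^2]$, which equals $\iota(r)/2$ by symmetry.

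(b) We show that $F(w)=f_a(w)+f_a(-w)$ is nonincreasing for $w\ge0$. Both claims then follow, because the superlevel sets of $F$ are centered intervals. The probability that $w+rZ$ lies in such an interval is largest at $w=0$, and there it decreases with $r$.

Fix $w\ge0$. Let $z_1=z_a(w)$, $z_2=z_a(-w)$, $u_i=\sigma(-z_i)$ and $t_i=\tanh(z_i/2)=1-2u_i$. Then $z_1\ge z_2$ and $z_1+z_2=a(u_1+u_2)\ge0$. Since $f_a'=\sigma'(z)e^{-au^2/2}$,

$$\log\frac{f_a'(-w)}{f_a'(w)}=\int_{|z_2|}^{z_1}\tanh(z/2)\,dz-\frac{(z_1+z_2)(t_1-t_2)}4.$$

By concavity, the integral is at least $\frac12(z_1-|z_2|)(t_1+|t_2|)$. If $z_2\le0$, this equals $\frac12(z_1+z_2)(t_1-t_2)$. If $z_2>0$, it is at least that large, because $z_1t_2\ge z_2t_1$. Hence $F'(w)\le0$.

(c) By (2), the derivative of $H(ar^2,r)$ in $\log r$ is the mean of $uz$ under the normalized integrand of (5), with $ar^2$ in place of $a$. For any value of that parameter, the mean has the sign of

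$$\int z\,\sigma'(z)(1+a\sigma'(z))\,e^{-au^2/2}\,\varphi_{r^2}(z-au)\,dz.$$

The function $\sigma'$ is even, and the last two factors are at least as large at $z>0$ as at $-z$. So the integral is nonnegative.

For the second claim, we use

$$\sigma(tz)\le(1+1/R)\,\sigma(z+\log R)\quad(t\ge1),\qquad \mathbb Ef_a(RZ+\log R)\le\Big(1+\frac{2\log R}R\Big)\mathbb Ef_a(RZ).\tag{6}$$

In the first inequality, the right side is at least $1$ for $z\ge0$, and monotonicity suffices for $z<0$. The second holds because the two Gaussian laws are within $(\log R)/R$ in total variation, $0\le f_a\le1$, and $\mathbb Ef_a(RZ)\ge1/2$. Taking $t=r/R$ gives

$$H(ar^2,r)\le H(aR^2,R)+(1+2\log R)/R.\qquad\blacksquare$$

**Proof of Lemma 3.** The function $\omega(p)=\log W(\sqrt p\,\Theta_r)$ is concave and nondecreasing in $\sqrt p$, and hence in $p$. Let $\omega^*(a)=\sup_{p\ge0}\{\omega(p)-ap/2\}$. Then

$$\psi_r=\inf_{a>0}\{\omega^*(a)+TH(a,r)\}.$$

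For "$\le$", given $a$, take $p=2T\partial_aH(a,r)$. For "$\ge$", given $p>0$, take $a=2\omega'(p)$. Boundary cases follow by continuity.

For each $j$,

$$\sup_p\ e^{-ap/2}(p/2\pi)^{j/2}=(j/2e)^{j/2}(\pi a)^{-j/2}.$$

Hadwiger's and Stirling's formulas therefore give $\omega^*(a)=\log\mathcal M(\Theta_r,a)+O(\log(2d))$. This proves the first claim.

For every $\mu>0$, a Gaussian integral gives

$$\omega(p)\le\frac{\mu r^2}2+\log\mathbb E\max_{\theta\in\mathbb R^d}e^{\sqrt p\,g\cdot\theta-(p+\mu)|\theta|^2/2}=\frac{\mu r^2}2+\frac d2\log\Big(1+\frac p\mu\Big).\tag{7}$$

Taking $p=T/4$ shows that $\psi_r\le r\sqrt{dT}/2$, and that $\psi_r\le Cd\ell$ for $r\le R$. In particular, $\psi_r\le1$ for $r\le1/n$.

For $r\ge R$ we have $\Theta_r/r\subseteq\Theta_R/R$, so $\mathcal M(\Theta_r,ar^2)\le\mathcal M(\Theta_R,aR^2)$. By Lemma 2(c), the infimum in (1) at $r$ exceeds the one at $R$ by at most $C$. The remaining claims follow. $\blacksquare$

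**Proof of Lemma 4.** Let $\mathcal R_{-t}$ be the regret with round $t$ deleted. Summing over $y_t$ shows that $0\le\mathcal R-\mathcal R_{-t}\le\log2$.

Draw $Y$ from the normalized maximum likelihood distribution. Let $\pi_t$ be the probability that the maximizing model assigns to $Y_t$, passing to the closure of the set of probability vectors if necessary. Write $\mathrm{Ent}$ for Shannon entropy. The Gibbs variational principle gives

$$\mathcal R=\mathrm{Ent}(Y)+\sum_s\mathbb E\log\pi_s,\qquad \mathcal R_{-t}\ge\mathrm{Ent}(Y_{-t})+\sum_{s\ne t}\mathbb E\log\pi_s.$$

Since $\sum_t\mathrm{Ent}(Y_t|Y_{-t})\le\mathrm{Ent}(Y)$, we obtain $\sum_t(\mathcal R-\mathcal R_{-t})\le\mathcal R$.

Boucheron, Lugosi and Massart (2000) show that a function $U$ of independent variables with these two properties has upper and lower tails at most $\exp(-t^2/(2\mathbb EU+2t/3))$. $\blacksquare$

## Appendix B. Proof of Theorem 5

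Since $\Psi\le Cd\ell$, we may assume $d\ge C_0\ell^8$ for a large absolute constant $C_0$. Then $\delta=d^{-1/4}\ell^{1/2}$ is small.

### B.1 Two Tilted Distributions

Let $\Theta'=(1-d^{-1/4})\Theta_R$. For $p,\mu\ge0$, let $c=p+\mu$ and

$$L(p,\mu)=\log\mathbb E\max_{\theta\in\Theta'}e^{\sqrt p\,g\cdot\theta-c|\theta|^2/2}\ \ge0.$$

Suppose $p>0$. Let $\theta=\theta(\xi)$ be the projection of $\xi/c$ onto $\Theta'$. It is the gradient of the convex function $\max_{\theta\in\Theta'}\{\xi\cdot\theta-c|\theta|^2/2\}$. Its derivative $N=N(\xi)$ exists almost everywhere, is symmetric, and satisfies $0\preceq N\preceq I/c$. Give $\xi$ the density

$$q_1(\xi)=\varphi_p(\xi)\,e^{\xi\cdot\theta-c|\theta|^2/2-L}=:e^{-\Phi(\xi)}.$$

Then $\nabla\Phi=\xi/p-\theta$ and $\nabla^2\Phi=I/p-N$. Differentiation and integration by parts give

$$-2\partial_\mu L=\mathbb E|\theta|^2,\qquad 2\partial_pL=\mathbb E[\nabla\Phi\cdot\theta]=\mathbb E\operatorname{tr}N\ge0.\tag{8}$$

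Independently, let $w_1,\dots,w_T$ be i.i.d. with density $2e^{-H(a,r)}f_a(w)\varphi_{r^2}(w)$. Define

$$z_t=z_a(w_t),\qquad u_t=\sigma(-z_t),\qquad D=\operatorname{diag}(\sigma'(z_t)),\qquad b=\mathbb E\operatorname{tr}D(I+aD)^{-1}.$$

By (2) and integration by parts,

$$2T\partial_aH=\mathbb E|u|^2,\qquad Tr\,\partial_rH=\mathbb E[u\cdot w]=r^2(\mathbb E|u|^2-b).\tag{9}$$

The density of $z$ is

$$q_2(z)=2^Te^{-TH(a,r)-a|u|^2/2}\,\varphi_{r^2}(w)\,\det(I+aD)\prod_t\sigma(z_t).$$

### B.2 Choice of Parameters

Define

$$\tilde\psi_r=\min_{p,\mu\ge0}\{L(p,\mu)+\mu r^2/2+J(r,p)\}.$$

By (8), we may restrict to $p\le T/4$. Comparison with $p=\mu=0$ lets us also restrict to $\mu r^2\le2T\log2$. So the minimum is attained and is continuous in $r>0$.

For $r\le R$, the set $\Theta'\cap r\mathbb B$ contains $(1-d^{-1/4})\Theta_r$. By (3), $\tilde\psi_r\ge\psi_r-2d^{3/4}$. Choose $r\in[1/n,R]$ to maximize $\tilde\psi_r-d^{3/4}\log r$. Lemma 3 gives

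$$\tilde\psi_r\ge\Psi-Cd^{3/4}\ell.\tag{10}$$

If $r=1/n$, the Gaussian integral in (7) gives $\tilde\psi_r\le1$, and the theorem follows. So assume $r>1/n$.

Let $r'\uparrow r$, and let $(p',\mu')$ be a minimizer at $r'$. Along a subsequence, these converge to a minimizer $(p,\mu)$ at $r$. By the choice of $r$,

$$d^{3/4}\log\frac r{r'}\le\tilde\psi_r-\tilde\psi_{r'}\le\frac{\mu'(r^2-r'^2)}2+J(r,p')-J(r',p').\tag{11}$$

Since $J$ is nonincreasing in $r$, this implies $\mu r^2\ge d^{3/4}$. It follows that $p>0$, because at $p=0$ we have $L=0$ and the minimizing $\mu$ is zero.

Let $a$ be the maximizer in $J(r,p)$. It is unique by Lemma 2(a), so $J$ is continuously differentiable near $(r,p)$. Stationarity in $\mu$ and $p$, together with (8), gives

$$\mathbb E|\theta|^2=r^2,\qquad\mathbb E\operatorname{tr}N=a.$$

Let $\chi=(\xi-p\theta)\cdot\theta$, so that $\mathbb E\chi=ap$. Since $0\in\Theta'$, the projection satisfies $(\xi-c\theta)\cdot\theta\ge0$. Hence $ap\ge\mu r^2>0$.

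In particular, $a$ is an interior maximizer, and (9) gives $\mathbb E|u|^2=p$. It also gives $r\,\partial_rJ=r^2(p-b)\le0$. Passing to the limit in (11) now yields $d^{3/4}\le r^2(\mu+p-b)$. With $\lambda=c-b$, we have shown

$$d^{3/4}\le\lambda r^2\le\mu r^2\le ap\le ab\le ac\le d.\tag{12}$$

Finally, $\mathbb E|\nabla\Phi|^2=\mathbb E\Delta\Phi\le d/p$. Applying Cauchy–Schwarz in (8) gives

$$a^2p/r^2\le d,\qquad\text{equivalently}\qquad ap\le Y:=r\sqrt{pd}.\tag{13}$$

Since $p,b\le T/4$, these inequalities place $a,b,p,\lambda$ between $n^{-C}$ and $n^C$.

### B.3 Typical Values

We use two standard facts about the density $e^{-\Phi}$. The first is the inequality of Brascamp and Lieb (1976),

$$\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2\Phi)^{-1}\nabla f].$$

The second follows by integrating by parts twice. For a Lipschitz vector field $F$,

$$\mathbb E(\nabla\Phi\cdot F-\operatorname{div}F)^2=\mathbb E\big[F^\top\nabla^2\Phi\,F+\operatorname{tr}\big((\nabla F)^2\big)\big].$$

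Here $\frac\mu{pc}I\preceq\nabla^2\Phi\preceq\frac1pI$, so the estimates below follow from the smooth case by mollification.

Apply the first fact to $|\theta|^2$ and $p|\nabla\Phi|^2$, and the second to $p\nabla\Phi$ and $p\theta$. This gives

$$\operatorname{Var}|\theta|^2\le4r^2/\mu,\qquad\operatorname{Var}(p|\nabla\Phi|^2)\le4d,$$

$$\mathbb E(p|\nabla\Phi|^2-p\Delta\Phi)^2\le2d,\qquad\mathbb E(\chi-p\operatorname{tr}N)^2\le pr^2+d.$$

Since $p\Delta\Phi=d-p\operatorname{tr}N$, we also have $\operatorname{Var}(p\operatorname{tr}N)\le12d$. By (12), (13) and the inequalities of Chebyshev and Markov, with probability at least $1/2$,

$$\begin{gathered}|\theta|^2=r^2(1+O(d^{-3/8})),\qquad\operatorname{tr}N=a(1+O(\delta)),\\ \chi=ap+O(\delta Y),\qquad|\xi-p\theta|^2\le Cpd.\end{gathered}\tag{14}$$

Divide the resulting range of $\log|\theta|^2$ into $n$ equal intervals. One of them supplies a deterministic $\tau=1+O(d^{-3/8})$ and an event $\Omega_1$, of probability at least $1/(2n)$, on which (14) holds and

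$$|\log(\tau|\theta|^2/r^2)|\le1/n.\tag{15}$$

Note that $\sqrt\tau\,\Theta'\subseteq\Theta_R$.

The density of $w_t$ is at most $2e^{-au_t^2/2}\varphi_{r^2}(w_t)$. Hence $\zeta_t=au_t^2+w_t^2/r^2$ satisfies $\mathbb Ee^{\zeta_t/4}\le2\sqrt2$. Truncating $\zeta_t$ at $C\ell$ gives $\sum_t\mathbb E[au_t^2\zeta_t]\le C\ell\,ap$. Therefore

$$\operatorname{Var}(a|u|^2)\le C\ell\,ap,\qquad\operatorname{Var}(u\cdot w)\le C\ell\,pr^2.$$

The variable $\operatorname{tr}aD(I+aD)^{-1}$ is a sum of independent terms in $[0,1]$, so its variance is at most its mean $ab$. Thus, on an event $\Omega_2$ of probability at least $1/2$,

$$\begin{gathered}|u|^2=p(1+O(\delta)),\qquad\operatorname{tr}aD(I+aD)^{-1}=ab(1+O(\delta)),\\ u\cdot w=r^2(p-b)+O(\delta Y),\qquad|w|^2\le Cr^2T.\end{gathered}\tag{16}$$

On $\Omega_2$, we also have $|z|^2\le Cr^2(T+d)$ by (13).

On $\Omega_1\cap\Omega_2$, both $(\xi-b\theta)\cdot\theta$ and $u\cdot z$ equal $ap+r^2(p-b)+O(\delta Y)$. Here we used $0\le r^2(b-p)\le\mu r^2\le Y$. Consequently,

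$$\gamma:=\frac{(\xi-b\theta)\cdot\theta-u\cdot z}{|\theta|}=O(\delta\sqrt{pd}).\tag{17}$$

### B.4 The Planted Design

Under the reference law $\mathbb P$, let $X$ be standard Gaussian, $y$ uniform, and $g\sim N(0,\delta pI_d)$, all independent. Put $A=\sqrt\tau\operatorname{diag}(y)X$. For fixed $A$, consider the map

$$\xi\longmapsto g=\xi-b\,\theta(\xi)-A^\top\sigma(-A\theta(\xi)).$$

This map is a bi-Lipschitz bijection of $\mathbb R^d$. Indeed, the equation says that $\theta(\xi)$ is the maximizer over $\Theta'$ of the strongly concave function

$$\sum_t\log\sigma((A\theta)_t)+g\cdot\theta-\lambda|\theta|^2/2,$$

and $\xi$ is then recovered from $g$ and $\theta$. With $z=A\theta$, and with $u$ and $D$ defined from $z$ as before, the Jacobian determinant is

$$\mathcal J=\det(I-bN+A^\top DAN)=\frac{\det(I+\Sigma^{1/2}A^\top DA\Sigma^{1/2})}{\det(I+b\Sigma)},\qquad\Sigma=N(I-bN)^{-1}.$$

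Note that $0\preceq\Sigma\preceq I/\lambda$.

Under $\mathbb P$, the pair $(\xi,A)$ therefore has density $\varphi_\tau(A)\,\varphi_{\delta p}(\xi-b\theta-A^\top u)\,\mathcal J$. For $\theta\ne0$, let $\Pi$ be the orthogonal projection onto $\theta^\perp$, and split $A$ into $z=A\theta$ and $A\Pi$. In these variables the density is

$$q_0(\xi,z)\ k(A\Pi\mid\xi,z)\ \mathcal J.$$

Here $k$ is the Gaussian probability density proportional to $\varphi_\tau(A\Pi)\,\varphi_{\delta p}(\Pi\xi-(A\Pi)^\top u)$, and

$$q_0(\xi,z)=\varphi_{\tau|\theta|^2}(z)\ \varphi_{\tau|u|^2+\delta p}(\Pi\xi)\ \varphi_{\delta p}(\gamma).$$

The three factors are densities in dimensions $T$, $d-1$ and $1$.

Define the planted law $\mathbb Q$ as follows. Independently, draw $y$ uniformly, $\xi$ from $q_1$ conditioned on $\Omega_1$, and $z$ from $q_2$ conditioned on $\Omega_2$. Then draw $A\Pi$ from $k$. By construction,

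$$\frac{d\mathbb Q}{d\mathbb P}\le4n\,\frac{q_1(\xi)\,q_2(z)}{q_0(\xi,z)\,\mathcal J}.\tag{18}$$

The density $k$ changes only the component of $A\Pi$ along $u$. That component has mean of norm at most $|\Pi\xi|/|u|$, and covariance at most $\tau I$. Given $(y,\xi,z)$, we may therefore write

$$A=\sqrt\tau\,G\Pi+E,\qquad E=z\theta^\top/|\theta|^2+u\beta^\top,\tag{19}$$

where $G$ is standard Gaussian and $\beta$ is a random vector. With probability at least $0.99$, $\|G\|+\|E\|\le n^C$. Also, $A-\sqrt\tau\,G$ has rank at most two.

### B.5 The Jacobian

We claim that, with $\mathbb Q$-probability at least $0.9$,

$$\log\mathcal J\ge\log\det(I+aD)-ab-C\delta d\ell.\tag{20}$$

Condition on $(y,\xi,z)$. For a positive semidefinite matrix $M$ with eigenvalues $m_i$, let $e_j(M)$ be their $j$th elementary symmetric polynomial. The numbers $e_j(M)/\det(I+M)$ form the law of a sum of independent Bernoulli variables with means $m_i/(1+m_i)$. Every mode of such a law is within $1$ of its mean (Darroch, 1964).

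For $M=aD$ and for $M=b\Sigma$, the mean is $ab+O(\delta d)$, by (16) and (14) respectively. Choose a mode for each, and let $j$ be the smaller. In both cases $e_i\le e_{i-1}e_1$ and $e_1\le n^C$. Descending from each mode to $j$ gives

$$(ab)^je_j(D)\,e_j(\Sigma)\ge\det(I+aD)\det(I+b\Sigma)\,e^{-C\delta d\ell}.\tag{21}$$

By rotational invariance of $G$, we may take $\Sigma$ diagonal. Let $D_U$ and $\Sigma_V$ denote products of diagonal entries over index sets $U$ and $V$. The Cauchy–Binet formula gives

$$\det(I+\tau\Sigma^{1/2}G^\top DG\Sigma^{1/2})\ge\tau^j\sum_{|U|=|V|=j}D_U\Sigma_V\det(G_{UV})^2.$$

By concavity of the logarithm, the logarithm of the sum is at least $\log(e_j(D)e_j(\Sigma))$ plus a weighted average of the variables $\log\det(G_{UV})^2$. The weights do not depend on $G$.

Each $\det(G_{UV})^2$ is distributed as a product of independent chi-square variables with $1,\dots,j$ degrees of freedom. The logarithm of the $i$th of these has mean $\log i+O(1/i)$ and variance $O(1/i)$. So the weighted average is within $C\ell$ of $\log j!$ in $L^1$. It is therefore at least $\log j!-C\ell$ with probability $0.99$.

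By interlacing of singular values, replacing $\sqrt\tau\,G$ by $A$ lowers the logarithm of the determinant by at most $2\log(1+\tau\|\Sigma\|\|G\|^2)\le C\ell$. Finally, $j!\ge(ab)^je^{-ab}$ and $j|\log\tau|\le C\delta d$. Combining these bounds with (21) proves (20).

### B.6 The Likelihood Ratio

Completing the square in the direction of $\theta$ gives

$$q_1(\xi)=\varphi_p(\Pi\xi)\ \varphi_p(\chi/|\theta|)\ e^{-\mu|\theta|^2/2-L}.$$

We compare the Gaussian factors of $q_1q_2$ with those of $q_0$. Since $z=w+au$, the estimates (13), (15) and (16) give

$$\log\frac{\varphi_{r^2}(w)}{\varphi_{\tau|\theta|^2}(z)}=\frac{2a\,u\cdot w+a^2|u|^2}{2r^2}+O(1)=a(p-b)+\frac{a^2p}{2r^2}+O(\delta d).$$

Since $|\Pi\xi|^2\le|\xi-p\theta|^2\le Cpd$ and $\tau|u|^2+\delta p=p(1+O(\delta))$,

$$\log\frac{\varphi_p(\Pi\xi)}{\varphi_{\tau|u|^2+\delta p}(\Pi\xi)}=O(\delta d).$$

By (13), (14) and (17),

$$\log\frac{\varphi_p(\chi/|\theta|)}{\varphi_{\delta p}(\gamma)}\le-\frac{\chi^2}{2p|\theta|^2}+\frac{\gamma^2}{2\delta p}=-\frac{a^2p}{2r^2}+O(\delta d).$$

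Insert these three estimates and (20) into (18). The terms $ab$ and $a^2p/(2r^2)$ cancel, leaving

$$\log\frac{d\mathbb Q}{d\mathbb P}\le\sum_t\log(2\sigma(z_t))-\Big[L+\frac{\mu r^2}2+TH(a,r)-\frac{ap}2\Big]+C\delta d\ell.$$

The bracket equals $\tilde\psi_r$. Also, $\prod_t\sigma(z_t)=P_{\sqrt\tau\theta}(y|X)$ and $\sqrt\tau\,\theta\in\Theta_R$. Put $\Gamma=Cd^{3/4}\ell^{3/2}$. By (10), with $\mathbb Q$-probability at least $0.9$,

$$\frac{d\mathbb Q}{d\mathbb P}\le e^{-\Psi+\Gamma}\ 2^T\max_{\vartheta\in\Theta_R}P_\vartheta(y|X).\tag{22}$$

### B.7 Transfer to a Typical Design

Write $S=S(X\Theta_R)$. We first bound $S$ from above under $\mathbb Q$, conditionally on $(y,\xi,z)$. By (19), with probability at least $0.99$,

$$X\Theta_R\subseteq G'\Pi\Theta_R+\mathcal U.$$

Here $G'=\operatorname{diag}(y)G$ is standard Gaussian, and $\mathcal U$ is a fixed ball of radius $n^C$ in a subspace of dimension at most two.

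Take a $(1/n)$-net of $\mathcal U$ with at most $n^C$ points. Cut $\Theta_R$ into at most $n^C$ slabs of width $\eta$, perpendicular to $\theta$. The image $K$ of each slab under $\Pi$ satisfies $\frac12(K-K)\subseteq\Theta+\eta\mathbb B$, because $\Theta$ is symmetric and convex.

Apply Theorem 6(b) to each slab and each net point. Subadditivity and Markov's inequality show that $S\le n^Ce^\Psi$ with $\mathbb Q$-probability at least $0.9$.

This bound and (22) hold together with $\mathbb Q$-probability at least $1/2$. Integrate (22) over that event under $\mathbb P$, and average over $y$. This gives

$$\tfrac12\,e^{\Psi-\Gamma}\le\mathbb E_{\mathbb P}\big[S\,\mathbf 1\{S\le n^Ce^\Psi\}\big].$$

Consequently,

$$\mathbb P\big(S\ge\tfrac14e^{\Psi-\Gamma}\big)\ge\tfrac14\,n^{-C}e^{-\Gamma}.$$

By Theorem 6(a) and Lemma 3, $\mathbb E\log S\le Cd\ell$. Comparing the last display with Lemma 4 therefore gives

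$$\mathbb E\log S\ge\Psi-C\Gamma-C\sqrt{\Gamma d\ell}\ge\Psi-Cd^{7/8}\ell^2.$$

Since $\Theta_R\subseteq\Theta$, this proves Theorem 5. $\blacksquare$

## Appendix C. Proof of Theorem 6

We use the following form of Gordon's (1985) theorem. Let $Y_{ij}$ and $Y'_{ij}$ be finite centered Gaussian arrays. Suppose that $\mathbb EY_{ij}Y_{kl}\ge\mathbb EY'_{ij}Y'_{kl}$ for all indices, with equality when $i=k$. Then, for any constants $c_{ij}$, the variable $\max_i\min_j(Y_{ij}+c_{ij})$ is stochastically smaller than $\max_i\min_j(Y'_{ij}+c_{ij})$. The statement extends by approximation to continuous processes on compact sets.

**Sets on a sphere.** Let $K$ be a compact subset of the sphere of radius $r$. Let $m\in\mathbb R^T$ and $p>0$. We claim that

$$\mathbb E\max_{\theta\in K}\prod_t\sigma(m_t+x_t\cdot\theta)\le W(\sqrt p\,K)\int_0^\infty\frac p2\,e^{-ap/2}\prod_t\mathbb Ef_a(m_t+rZ)\,da.\tag{23}$$

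By convex duality,

$$\log f_a(w)=\min_{0\le u\le1}\{uw-h(u)+au^2/2\}\qquad(a\ge0).$$

Use this with $a=0$, and restrict the minimum to $\mathcal C=\{u\in[0,1]^T:|u|^2\le p\}$. The logarithm of the maximum in (23) is then at most

$$\max_{\theta\in K}\ \min_{u\in\mathcal C}\Big\{u^\top X\theta+u\cdot m-\sum_th(u_t)\Big\}.$$

With independent standard Gaussian $Z$, $g$ and $g'$, compare the processes

$$Y_{\theta u}=u^\top X\theta+r\sqrt p\,Z,\qquad Y'_{\theta u}=\sqrt p\,g\cdot\theta+r\,g'\cdot u.$$

Their covariances differ by $(r^2-\theta\cdot\theta')(p-u\cdot u')$. This is nonnegative, and it vanishes when $\theta=\theta'$. Apply Gordon's theorem, take exponential moments, and divide by $\mathbb Ee^{r\sqrt pZ}=e^{pr^2/2}$. The left side of (23) is at most

$$W(\sqrt p\,K)\ \mathbb E\exp\min_{u\in\mathcal C}\Big\{u\cdot(m+rg')-\sum_th(u_t)\Big\}.$$

By Lagrange duality, the last exponential equals $\sup_{a\ge0}e^{-ap/2}\prod_tf_a(m_t+rg'_t)$. Since $f_a$ increases with $a$, this supremum is at most $\int_0^\infty\frac p2e^{-ap/2}\prod_tf_a(m_t+rg'_t)\,da$. This proves (23).

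Now take $m_t=y_tz_{0,t}$ and sum over $y$, using that $\operatorname{diag}(y)X$ is standard Gaussian. By Lemma 2(b), the sum of the products is at most $e^{TH(a,r)}$. Substituting $v=ap/2$ gives

$$\mathbb ES(z_0+XK)\le W(\sqrt p\,K)\int_0^\infty\min\{e^{J(r,p)},2^Te^{-v}\}\,dv\le(T+1)\,W(\sqrt p\,K)\,e^{J(r,p)}.\tag{24}$$

The final bound also holds for $p=0$, since $J(r,0)=T\log2$.

**Part (b).** We need one more property of $W$. For convex $M$ and $\varepsilon\le1/d$,

$$W(M+\varepsilon\mathbb B)\le4W(M).\tag{25}$$

To see this, insert the inequality $(t-\varepsilon)_+^2\ge(1-\frac1{2d})t^2-2d\varepsilon^2$ into the integral defining $W$. Then rescale and use (3).

The event $\|X\|>n$ has probability at most $e^{-n^2/8}$, so it contributes at most $1$ to $\mathbb ES$. Otherwise, move each point of $K$ radially by at most $\eta$, onto a sphere of radius $r\in\{\eta,2\eta,\dots,R\}$. This changes $\log S$ by at most $1$.

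The points placed on the sphere of radius $r$ lie in the convex set $K'=(K+\eta\mathbb B)\cap r\mathbb B$. Moreover,

$$\tfrac12(K'-K')\subseteq(\Theta+2\eta\mathbb B)\cap r\mathbb B\subseteq\Theta_r+2\eta\mathbb B.$$

The second inclusion holds because projection onto $\Theta$ does not increase the norm. By concavity of $\log W$ and (25), for $p\le T/4$,

$$W(\sqrt p\,K')\le W\big(\tfrac{\sqrt p}2(K'-K')\big)\le4W(\sqrt p\,\Theta_r).$$

Apply (24) on each of the $n^4$ spheres, with the value of $p$ that attains $\psi_r$. Summing and using Lemma 3 proves (b).

**Part (a).** Part (b) covers $\Theta_R$. For $\theta\in\Theta$ with $|\theta|>R$, let $\theta'=R\theta/|\theta|\in\Theta$. By (6),

$$P_\theta(y|X)\le(1+1/R)^T\prod_t\sigma(\log R+y_t\,x_t\cdot\theta').$$

Apply (23) with $m_t=\log R$, use the second inequality of (6), and sum over $y$ as in (24). These weights contribute at most $C(T+1)e^{\psi_R}$ to $\mathbb ES(X\Theta)$. The bound on $\mathbb E\mathcal R(X)$ follows from Jensen's inequality. $\blacksquare$

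## Appendix D. Proofs of Corollaries 7, 8 and 9

**Proof of Corollary 7.** For $r\le B$, substitute $ar^2$ for $a$ in (1). The first term then does not depend on $r$, and the second is nondecreasing by Lemma 2(c). For $r\ge B$, we have $\Theta_r=\Theta$, and $H$ is nonincreasing in $r$. So the supremum is attained at $r=B$.

Since $V_j(\mathbb B)=\binom dj\kappa_d/\kappa_{d-j}$, Stirling's formula gives $V_j(\mathbb B)/\kappa_j=\binom dj^{1/2}(2d)^{O(1)}$. Comparing each sum with its largest term yields

$$\log\mathcal M(B\mathbb B,a)=\frac d2\log(1+B^2/a)+O(\log(2d)).\qquad\blacksquare\tag{26}$$

**Proof of Corollary 8.** (a) Since $H$ is nonincreasing in $r$, only $r\le R_0$ matters. Let $p_0=T\iota(r)$. By (7),

$$\psi_r\le\log W(\sqrt{p_0}\,\Theta_r)\le R_0\sqrt{dT}/2=o(T).$$

Fix $\varepsilon>0$. By continuity of $\partial_aH$, the ratio $J(r,p)/T$ is bounded away from zero for $p\le(1-\varepsilon)p_0$, uniformly in $r\le R_0$. So the minimizing $p$ eventually exceeds $(1-\varepsilon)p_0$. By (3),

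$$\psi_r\ge\log W(\sqrt{p_0}\,\Theta_r)+\tfrac d2\log(1-\varepsilon).$$

Now let $\varepsilon\to0$, and apply Lemma 3 and Theorem 1.

(b) Let $K=\frac12\sqrt T\,\Theta$, the $L_\rho$ ball of radius $sd^{1/\rho}$. Taking $p=T/4$ gives $\psi_r\le\log W(K)$ for every $r$. For the lower bound, fix $M$ and apply part (a) to $\Theta_1$ with $r=2M\sqrt{d/T}\to0$. Since $\iota(r)\to1/4$, we obtain

$$\log W(K\cap M\sqrt d\,\mathbb B)-o(d)\le\mathcal R(X)\le\log W(K)+o(d).$$

For $\rho=\infty$, take $M=s$ and note that $W(K)=(1+2s/\sqrt{2\pi})^d$.

For $\rho<\infty$, a Lagrange multiplier gives $\log W(K)\le d\,\omega_\rho(s)$. At the minimizing $\nu$, draw the coordinates $x_i$ independently from the normalized integrand in $\omega_\rho$. Let $t_i$ be the corresponding maximizers. Stationarity in $\nu$ gives $\mathbb E|t_i|^\rho=s^\rho$, and $\mathbb Et_i^2$ is finite.

For large fixed $M$, the law of large numbers gives $\sum_i|t_i|^\rho=ds^\rho+o(d)$ and $|t|\le M\sqrt d$, with probability tending to one. Restricting the integral defining $W$ to this event shows that, for every $\varepsilon>0$,

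$$\log W\big((1+\varepsilon)(K\cap M\sqrt d\,\mathbb B)\big)\ge d\,\omega_\rho(s)-o(d).$$

Use (3) and let $\varepsilon\to0$. $\blacksquare$

**Proof of Corollary 9.** Kakade and Ng (2005) prove that, for $|x_t|\le1$, the Bayesian algorithm with prior $N(0,\nu I)$ has regret at most

$$\frac{|\theta|^2}{2\nu}+\frac d2\log\Big(1+\frac{\nu T}{4d}\Big)$$

against every $\theta$. This is the upper bound.

For the lower bound, fix $\varepsilon>0$. With probability tending to one, every row of $X/((1+\varepsilon)\sqrt d)$ has norm at most $1$, so the adversary may use this design. Apply Corollary 8(a) to the ball of radius $B/((1+\varepsilon)\sqrt d)$, which tends to zero. Together with (3), this bounds the regret below by

$$\log W\big(B\sqrt{T/(4d)}\ \mathbb B\big)-\varepsilon d-o(d).$$

By (26) and the concave duality in the proof of Lemma 3,

$$\log W(t\mathbb B)=\inf_{a>0}\Big\{\frac{at^2}2+\frac d2\log\Big(1+\frac1a\Big)\Big\}+O(\log(2d)).$$

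Substitute $t^2=B^2T/(4d)$ and $a=4d/(\nu T)$, and let $\varepsilon\to0$. $\blacksquare$
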